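# A UNIVERSAL CONTINUOUS LINEAR PROGRAM FOR VECTOR OPTIMIZATION ON FINITE-DIMENSIONAL CONVEX COMPACTA

Claude

*Autonomous unpublished manuscript*

UDC 517.977 + 519.85

Let $Y$ be a $K$-space, that is, a Dedekind complete vector lattice, and let $F\colon U\to Y$ be a convex operator that is bounded below on a convex set $U$. A set $U^*\subset U$ is a *generalized solution* of the vector program $x\in U,\ Fx\to\inf$ if $\inf F(U^*)=\inf F(U)$. A point $x^*$ is a *solution* if $\{x^*\}$ is a generalized solution.

Next, let $A$ and $B$ be matrices with $N$ columns, and let $b$ be a vector. Denote by $U(b)$ the set of $u\in L_\infty([0,1],\mathbb R^N)$ such that
$$|u(t)|\le 1,\qquad Au(t)+B\int_0^t u(s)\,ds\le b\tag{1}$$
almost everywhere. Here $|\cdot|$ is the maximum norm. For a vector $c$ we have the following linear program with values in the $K$-space $L_\infty[0,1]$.

**Problem 1.** $u\in U(b),\quad \langle c,u(\cdot)\rangle\to\inf$.

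Its scalar version, with objective $\int_0^1\langle c,u\rangle\,dt$, is Bellman's bottleneck problem, or continuous linear program, with constant coefficients [3], [4]. The horizon is finite, and the data consist of finitely many numbers.

Kutateladze and Fel'dman [1] named large multipurpose systems and their continuous analogues as the principal examples of vector programs. They showed that the existence of a penalty is equivalent to the existence of Lagrange multipliers of a special form, raised the question of singling out the programs that have such multipliers, and characterized finite generalized solutions. The later theory, including sufficient conditions of Slater type, is presented in [2].

One might expect a complete and effective answer for constraints as simple as (1). Indeed, in the subclass of separated programs there are optimal solutions with finitely many breakpoints [5] and, under a nondegeneracy assumption, a finite simplex method [6].

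We show that the full class (1) is universal. For each $d$ there is one system (1), with rational coefficients and two parameters in the right-hand side, whose attainable sets have as projections all closed convex subsets of $[-1,1]^d$. Rational parameters give exactly those subsets whose defining inequalities can be enumerated by an algorithm. The same system reproduces every infinite multistage problem with states in the cube and closed convex constraints between consecutive stages (Theorem 1).

It follows that the solutions and generalized solutions of a convex vector program on a compactum in $\mathbb R^k$ are the images of those of a fixed Problem 1, in which only the two parameters change. The $K$-space is arbitrary, and the objective is assumed continuous in the norm of a principal ideal (Theorem 2). For rational data, optimality is algorithmically undecidable even under Slater's condition. The existence of a solution, a finite generalized solution, a multiplier, or a penalty admits no complete system of finite certificates (Theorem 3).

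Several of the ingredients have antecedents. Grząślewicz [8] constructed a convex compactum in $\mathbb R^{d+2}$ having all convex compacta of the unit ball of $\mathbb R^d$ among its sections. Our point is that such a set has a finite linear description. Accumulation of switchings in finite time is the Fuller phenomenon; for state constraints see [7]. Asarin and Maler [9] used such accumulation to compute with piecewise constant vector fields. The storage of a word in a Cantor expansion and the simulation of machines by piecewise linear maps are standard; see [10]. Undecidability for the piecewise affine feedback of model predictive control is proved in [11].

The systems in [9]–[11] can branch, whereas the trajectories of (1) form a convex set. For convex polyhedral systems in discrete time with a free initial state, the existence of an infinite real trajectory is in fact decidable [12]. We force branching by including Lagrange multipliers among the unknowns. This step is related to Mangasarian's reduction of complementarity problems to linear programs [13].

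**1.** We begin with some conventions and two auxiliary systems.

A *form* is an affine function $\ell$ with integer coefficients. We write $\|\ell\|$ for the sum of their absolute values, the constant term included. Every convex compactum in $\mathbb R^D$, possibly empty, is defined by a countable family of inequalities $\ell\ge0$ with forms $\ell$. It is *effectively closed* if this family can be chosen recursively enumerable. A sequence of compacta is *uniformly effectively closed* if one algorithm enumerates such families for all its terms.

Our differential systems consist of finitely many linear equalities and inequalities with constant rational coefficients. They connect Lipschitz functions (states), their derivatives, and bounded measurable functions (controls), and they are required to hold almost everywhere.

For rational affine functions $e$ and $g$ of the unknowns, the phrase "if $e=1$, then $g\le0$" stands for the linear inequality
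$$g\le M(1-e).$$
Equalities are treated as pairs of inequalities. Whatever $M$ is, this gives $g\le0$ wherever $e=1$. In the trajectories and sequences that we construct, $e$ takes only the values $0$ and $1$, and all unknowns are bounded independently of $M$ and of the parameters. We choose the integer $M$ so large that they also satisfy the inequality where $e=0$.

Put $I_n=(1-2^{-n},\,1-2^{-n-1})$ for $n\ge0$. The index $j$ is always taken modulo 3. Consider the system
$$c_j\ge0,\quad c_0+c_1+c_2=1,\quad \dot\varphi_j=\psi_j,\quad \dot\psi_j=8c_j+c_{j+1}-6c_{j+2},\quad \varphi_j\ge0\tag{2}$$
on an interval $[a,a+h]$, with initial state
$$\varphi(a)=h^2(1,\tfrac12,0),\qquad \psi(a)=h(-4,1,0).\tag{3}$$

**Proposition 1.** *The system (2), (3) has exactly one trajectory. For this trajectory $c_j=1$ on $a+hI_n$ whenever $j\equiv n$, and $|\varphi|\le\frac32h^2$, $|\psi|\le4h$.*

**Proof.** Choose the $c_j$ as stated. Three consecutive intervals with numbers $n-2,n-1,n$, where $n\equiv j$, have lengths $4l,2l,l$. On them $\dot\psi_j$ equals $1,-6,8$. Starting from zero, the pair $(\varphi_j,\psi_j)$ therefore takes at their endpoints the values
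$$(0,0),\quad(8l^2,4l),\quad(4l^2,-8l),\quad(0,0).$$
The data (3) place the components $j=0,1,2$ at the third, second, and first of these positions, respectively. On the two outer intervals $\varphi_j$ is a positive multiple of a square, and on the middle one it is concave with positive end values. Hence $\varphi_j\ge0$. The bound for $\psi$ follows from $l\le h/2$, and that for $\varphi$ from the identity $\sum\varphi_j=\frac32(a+h-t)^2$.

Suppose another trajectory agrees with this one up to the left endpoint of $a+hI_n$. Let $t^*$ be the right endpoint, and let $j\equiv n$. Comparison with the first trajectory gives
$$0\le\varphi_j(t^*)=-\int_{a+hI_n}(t^*-t)\,(8-\dot\psi_j(t))\,dt.$$
But $\dot\psi_j\le8$, with equality only when $c_j=1$. Thus $c_j=1$ on this interval, and uniqueness follows by induction. ∎

Let $Q=\{(\omega,\omega'):\Gamma(\omega,\omega')\le g\}$ be a rational polytope all of whose coordinates are bounded in absolute value by $L\ge1$. A *$Q$-chain* is an infinite sequence with $(\omega_n,\omega_{n+1})\in Q$ for all $n\ge0$.

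Define the system $\mathcal S(Q)$ by adding to (2) three states $r_j=(s_j,w_j)$, with scalar $s_j$, and the conditions
$$\text{if }c_j=1,\text{ then }\ \dot r_j=\dot r_{j+1}=0,\quad s_{j+1}=s_j/2,\quad \Gamma(w_j,2w_{j+1})\le s_jg.\tag{4}$$
Its full state is $z=(\varphi,\psi,r_0,r_1,r_2)$. Denote by $Z(h,\omega_0,\omega_1)$ the initial state given by (3) and
$$r_0=h(1,\omega_0),\qquad r_1=\tfrac h2(1,\omega_1),\qquad r_2=0.$$
The system does not depend on $h$, and $Z$ is a linear function of $(h^2,h,h\omega_0,h\omega_1)$.

**Proposition 2.** *Let $0<h\le1$. For each trajectory of $\mathcal S(Q)$ on $[a,a+h]$ with initial state $Z(h,\omega_0,\omega_1)$ there is a $Q$-chain beginning with $\omega_0,\omega_1$ such that*
$$r_j=h2^{-n}(1,\omega_n),\quad r_{j+1}=h2^{-n-1}(1,\omega_{n+1})\quad\text{on }a+hI_n,\ \ j\equiv n.\tag{5}$$
*Conversely, every such chain arises from a trajectory with $|z|\le4Lh$ and $|\dot z|\le8L$.*

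**Proof.** By Proposition 1 and (4), the states $r_j$ and $r_{j+1}$ are constant on $a+hI_n$. By continuity, $r_{j+1}$ keeps its value on the next interval. Induction gives $s_j=h2^{-n}$ on $a+hI_n$. Thus (5) defines the $\omega_n$ consistently, and the last inequality in (4) says that $(\omega_n,\omega_{n+1})\in Q$.

Given a chain, define $r_j$ and $r_{j+1}$ by (5). On $a+hI_n$ let $r_{j+2}$ move linearly from its previous value to $h2^{-n-2}(1,\omega_{n+2})$. Its speed is at most $(2^{1-n}+2^{-n-2})L/2^{-n-1}<5L$. The remaining bounds follow from Proposition 1. ∎

**2.** We next show that the chains of one polytope can verify an arbitrary family of linear inequalities. Lagrange multipliers enter at this point.

Let $H,J,S$ be rational matrices. The *orbit* of a vector $\xi^*$ is defined by
$$\xi_0=\xi^*,\qquad y_k=(S\xi_k)^+,\qquad \xi_{k+1}=H\xi_k+Jy_k.\tag{6}$$
Choose an integer $m\ge1$ that bounds, for each of the three matrices, the sum of the absolute values of its entries. Put $\varepsilon=1/(4m^2)$, and let $\mathbf 1$ be the vector of ones. Consider the linear relaxation
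$$\begin{gathered}\xi_{k+1}=H\xi_k+Jy_k,\qquad y_k\ge0,\qquad y_k\ge S\xi_k,\qquad |\xi_k|\le1,\\ \eta_k=\langle\mathbf 1,y_k\rangle+\varepsilon\eta_{k+1},\qquad 0\le\eta_k\le2m,\end{gathered}\tag{7}$$
and the system for its multipliers
$$\begin{gathered}\mu_k,\nu_k\ge0,\qquad \mu_k+\nu_k=\mathbf 1+\varepsilon J^{\top}p_{k+1},\\ p_k=S^{\top}\mu_k+\varepsilon H^{\top}p_{k+1},\qquad |p_k|\le2m.\end{gathered}\tag{8}$$
All unknowns in (7) and (8) are bounded. Each coordinate of $\mu_k+\nu_k$ lies in $[\frac12,\frac32]$.

**Proposition 3.** *Suppose that $|\xi_k|\le1$ along the orbit of $\xi^*$, and let $v=\sum_k\varepsilon^k\langle\mathbf 1,y_k\rangle$ be computed along this orbit.*

(i) *The orbit satisfies (7) with $\eta_0=v$, and there is a sequence satisfying (8) with $\langle p_0,\xi^*\rangle=v$.*

(ii) *Let a sequence satisfy (7) with $\xi_0=\xi^*$. If $\eta_0=\langle p_0,\xi^*\rangle$ for some sequence satisfying (8), then $(\xi_k,y_k)$ is the orbit. In particular, this is so if $\eta_0=v$.*

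**Proof.** For sequences satisfying (7) and (8), put $g_k=\eta_k-\langle p_k,\xi_k\rangle$. Substitution gives
$$g_k-\varepsilon g_{k+1}=\langle\mu_k,y_k-S\xi_k\rangle+\langle\nu_k,y_k\rangle.$$
Since the $g_k$ are bounded,
$$\eta_0-\langle p_0,\xi_0\rangle=\sum_{k\ge0}\varepsilon^k\bigl(\langle\mu_k,y_k-S\xi_k\rangle+\langle\nu_k,y_k\rangle\bigr).\tag{9}$$
If the left side vanishes, so does every term on the right. In each coordinate one of $\mu_k,\nu_k$ is positive, so one of the two lower bounds for $y_k$ is attained. Hence $y_k=(S\xi_k)^+$. This proves the first assertion of (ii).

On the orbit we have $\langle\mathbf 1,y_k\rangle\le m$, so (7) holds with $\eta_k=\sum_i\varepsilon^i\langle\mathbf 1,y_{k+i}\rangle$. Let $\pi_k$ be the projection onto the coordinates in which $S\xi_k$ is positive. The mapping
$$(p_k)\longmapsto\bigl(S^{\top}\pi_k(\mathbf 1+\varepsilon J^{\top}p_{k+1})+\varepsilon H^{\top}p_{k+1}\bigr)$$
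preserves the ball $\sup_k|p_k|\le2m$, because $\frac32m+\frac12\le2m$. Its Lipschitz constant is at most $\varepsilon(m^2+m)\le\frac12$. Take its fixed point, and put
$$\mu_k=\pi_k(\mathbf 1+\varepsilon J^{\top}p_{k+1}),\qquad \nu_k=(I-\pi_k)(\mathbf 1+\varepsilon J^{\top}p_{k+1}).$$
Then (8) holds and the right side of (9) is zero. This proves (i), and with it the last assertion of (ii). ∎

The condition $\eta_0=\langle p_0,\xi^*\rangle$ is linear in the unknowns. Its coefficients are rational whenever $\xi^*$ is rational, even if $v$ is irrational.

**Proposition 4.** *For every $D$ there are a rational polytope $Q$ and rational affine mappings $\chi_0(\theta,X)$, $\chi_1(\theta,X)$, where $\theta\in\mathbb R^2$ and $X\in\mathbb R^D$, with the following property. For each family $\mathcal L$ of forms on $\mathbb R^D$ there is $\theta\in[0,1]^2$ such that, for $X\in[-1,1]^D$, these assertions are equivalent:*

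(i) *Some $Q$-chain begins with $\chi_0(\theta,X),\chi_1(\theta,X)$.*

(ii) *$\ell(X)\ge0$ for all $\ell\in\mathcal L$.*

*If $\mathcal L$ is recursively enumerable, a rational such $\theta$ can be computed from an index of $\mathcal L$.*

**Proof.** (a) *Checking inequalities.* Let the alphabet $\Sigma_E$ consist of two letters, *wait* and *check*, and of all forms $\sigma$ on $\mathbb R^E$ with coefficients in $\{-1,0,1\}$. Given letters $a_0,a_1,\dots$ and a vector $X\in\mathbb R^E$, the *checker* is the system consisting of $\rho_0=0$ and
$$\begin{cases}\rho_{k+1}=\rho_k,&a_k=\textit{wait},\\ \rho_{k+1}=(\rho_k+\sigma(X))/2,&a_k=\sigma,\\ \rho_k\ge0,\ \ \rho_{k+1}=0,&a_k=\textit{check}.\end{cases}$$
We always have $|\rho_k|\le1+E|X|$.

By binary expansion, a form can be written as $\ell=\sum_{i<q}2^i\sigma_i$. The word $\sigma_0\cdots\sigma_{q-1}\,\textit{check}$ then imposes exactly the condition $2^{-q}\ell(X)\ge0$. We say that a sequence of letters *lists* a family of forms if deleting the letters *wait* leaves a concatenation of such words, with every form of the family and no other represented. In that case the checker is compatible if and only if all these forms are nonnegative at $X$.

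If the indicators of the events $a_k=a$ are affine functions of other unknowns, the checker is a linear system by the convention of §1. We describe two recursions (6) that supply these indicators. In both, one coordinate of $\xi$ is constantly 1, so that affine expressions are allowed.

(b) *The tape.* Number the letters of an alphabet $0,\dots,\kappa-1$, with $0$ for *wait*. For any sequence of letters put
$$\tau_k=\sum_{i\ge0}2a_{k+i}(2\kappa)^{-i-1}\in[0,1].$$
Then $2\kappa\tau_k=2a_k+\tau_{k+1}\in[2a_k,2a_k+1]$. Hence, for $1\le i<\kappa$, the number
$$e_{k,i}=(2\kappa\tau_k-2i+1)^+-(2\kappa\tau_k-2i)^+$$
is 1 when $a_k\ge i$ and 0 otherwise. Consequently
$$\tau_{k+1}=2\kappa\tau_k-2\sum_{i=1}^{\kappa-1}e_{k,i}.$$
This is a recursion (6) for $\xi_k=(1,\tau_k)$, and its matrices depend only on $\kappa$. The indicator of $a_k=i$ is $e_{k,i}-e_{k,i+1}$, where $e_{k,0}=1$ and $e_{k,\kappa}=0$. If all letters after a given finite word are *wait*, then $\tau_k$ and $y_k$ vanish from that point on. In this case $\tau_0$ and $v$ are rational and can be computed from the word.

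(c) *The machine.* A counter machine has finitely many nonnegative integer counters and finitely many states. A state of the first kind increases a specified counter by one and passes to a specified state. A state of the second kind passes to one state if a specified counter is zero; otherwise it decreases that counter by one and passes to another state. These machines compute all partial recursive functions [14].

Let $\mathcal L_e$ be the $e$th recursively enumerable family of forms on $\mathbb R^D$. By padding with *wait*, we obtain a total recursive function of $(e,k)$ whose values for $k=0,1,\dots$ list $\mathcal L_e$. Hence there is one counter machine, with states labelled by letters of $\Sigma_D$, that behaves as follows. Started with $e$ in its first counter and zero in the others, it runs forever, and the labels of its successive states list $\mathcal L_e$. Indeed, it can compute the values one at a time in states labelled *wait*, passing after each computation through a state labelled by the result.

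Encode the current state by indicators $q_s$, and the content $n_i$ of the $i$th counter by $\gamma_i=2^{-n_i}$. If the state $s$ operates on counter $i$, put
$$g_s=(\gamma_i+q_s-1)^+,\qquad o_s=(2\gamma_i+q_s-2)^+.$$
Then $g_s=q_s\gamma_i$, while $o_s$ is the indicator of the event that $q_s=1$ and $n_i=0$.

A state of the first kind changes $\gamma_i$ by $-g_s/2$ and contributes $q_s$ to the next indicator of its successor. A state of the second kind changes $\gamma_i$ by $g_s-o_s$ and contributes $o_s$ and $q_s-o_s$ to the next indicators of its two successors. Summing over $s$ gives a recursion (6) for $\xi=(1,q,\gamma)$. The orbit of the rational initial vector $\xi^{(e)}$ stays in the unit cube, and the indicator of each letter is a sum of some of the $q_s$.

(d) *Assembly.* Take the systems (7) and (8) for the machine. Add unknowns $\bar\xi,\bar p,\bar\eta$ that are constant in $k$, and put $\widetilde X=(X,\bar\xi,\bar p,\bar\eta)\in\mathbb R^E$. Take also the system (7) for the tape with alphabet $\Sigma_E$. Add a checker for $X$ driven by the machine and a checker for $\widetilde X$ driven by the tape. Impose the following conditions at $k=0$:

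- the tape has $\xi_0=(1,\theta_1)$ and $\eta_0=2m\theta_2$, where $m$ is its constant in (7);
- the vector $(\bar\xi,\bar p,\bar\eta)$ equals the vector $(\xi_0,p_0,\eta_0)$ of the machine;
- both checkers start from zero.

Given a sequence of tape letters, put $\theta=(\tau_0,v/(2m))\in[0,1]^2$. By Proposition 3(ii), the tape must follow its orbit. Thus its checker imposes exactly the listed inequalities on $\widetilde X$.

For an arbitrary $\mathcal L$, let the tape list $\mathcal L$. Then compatibility of the whole system implies (ii). Conversely, under (ii), let the machine follow the orbit for an index of the empty family, with the multipliers of Proposition 3(i). All conditions are then satisfied.

For $\mathcal L=\mathcal L_e$, let the tape instead list the finitely many inequalities that express
$$\bar\xi=\xi^{(e)},\qquad \bar\eta=\langle\bar p,\xi^{(e)}\rangle.$$
Now $\theta$ is rational and computable from $e$. By Proposition 3, these equalities can be satisfied, and they force the machine to follow the orbit of $\xi^{(e)}$. Its checker therefore makes compatibility equivalent to (ii).

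It remains to replace the conditions at $k=0$ by two prescribed terms. Let $w_k$ collect all the unknowns at step $k$. Put $\omega=(f,g,\theta,X,w)$ and
$$\chi_0=(1,0,\theta,X,0),\qquad\chi_1=(0,1,\theta,X,0).$$
Define $Q$ by $f'=0$, $g'=f$, $\theta'=\theta$, $X'=X$, and two further requirements. If $g=1$, then $w'$ satisfies the conditions at $k=0$. If $1-f-g=1$, then $(w,w')$ satisfies the conditions on $(w_k,w_{k+1})$. Finally, intersect with a cube large enough for all the sequences constructed above. A chain beginning with $\chi_0,\chi_1$ continues with the terms $(0,0,\theta,X,w_k)$, where $(w_k)$ satisfies the assembled system, and each sequence constructed above gives such a chain. ∎

**3.** We return to the constraints (1). Write
$$\Lambda u(t)=Au(t)+B\int_0^tu,\qquad \Lambda^*\lambda(t)=A^{\top}\lambda(t)+B^{\top}\int_t^1\lambda.$$
A step function with finitely many steps is called *rational* if its values and breakpoints are rational. The following routine duality statement gives the necessary condition in Theorem 1.

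**Proposition 5.** *Let $\ell(u)=\ell_0+\int_0^1\langle c(t),u(t)\rangle\,dt$, where $c$ is a step function. Then $\ell>0$ on $U(b)$ if and only if there is a bounded measurable $\lambda\ge0$ such that*
$$\ell_0-\int_0^1\langle\lambda,b\rangle\,dt-\|c+\Lambda^*\lambda\|_1>0.\tag{10}$$
*The function $\lambda$ can be taken to be a rational step function. In particular, for rational $A,B,b$, the functionals with rational $\ell_0$ and $c$ that are positive on $U(b)$ form a recursively enumerable set.*

**Proof.** Here $\|\cdot\|_1$ is the sum of the $L_1$-norms of the coordinates. The left side of (10) is the minimum of $\ell(u)+\int\langle\lambda,\Lambda u-b\rangle$ over the ball $|u|\le1$. This proves sufficiency.

For necessity, consider the set of $u$ in the ball for which $\ell(u)\le0$ and $\int_\Delta(\Lambda u-b)\le0$ for all dyadic intervals $\Delta$ of length $2^{-n}$. These sets are weak\* compact and decrease to the empty set, so one of them is empty. For that $n$, the image of the ball under
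$$u\mapsto\Bigl(\ell(u),\ \bigl(\textstyle\int_\Delta(\Lambda u-b)\bigr)_\Delta\Bigr)$$
is a finite-dimensional convex compactum disjoint from the nonpositive orthant. Some linear functional with nonnegative coefficients is therefore positive on it. A small perturbation makes these coefficients positive and rational. Dividing by the first of them gives (10).

For rational data, the left side of (10) is a rational number that can be computed. ∎

Let $\mathbf C=(C_k)_{k\ge0}$ be a sequence of closed convex subsets of $[-1,1]^d\times[-1,1]^d$. Denote by $W(\mathbf C)$ the set of sequences $x=(x_k)$ such that $(x_k,x_{k+1})\in C_k$ for all $k$. Represent such a sequence by the function $\hat x$ that equals $2^{-k}x_k$ on $I_{k+2}$ and vanishes on $I_0\cup I_1$.

**Theorem 1.** *For every $d$ there are rational matrices $A,B,T$ and a rational affine mapping $\theta\mapsto b(\theta)$, $\theta\in\mathbb R^2$, with the following properties.*

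(i) *For each sequence $\mathbf C$ of closed convex subsets of $[-1,1]^{2d}$ there is $\theta\in[0,1]^2$ such that*
$$\{Tu:u\in U(b(\theta))\}=\{\hat x:x\in W(\mathbf C)\}.\tag{11}$$

(ii) *Equality (11) holds for some rational $\theta$ if and only if $W(\mathbf C)=W(\mathbf C')$ for a uniformly effectively closed sequence $\mathbf C'$. Such a $\theta$ can be computed from an algorithm enumerating the inequalities of $\mathbf C'$.*

**Proof.** We use Proposition 2 at two levels. An outer system chooses the $x_k$. Inner systems, each running in a single interval $I_n$, verify the constraints.

For $\omega=(\theta,\alpha,\beta,x)\in[-1,1]^{d+4}$, define the polytope $Q^\circ$ by $\theta'=\theta$, $\alpha'=\alpha/2$, $\beta'=\beta/4$. The outer system is $\mathcal S(Q^\circ)$ on $[0,1]$, with
$$\omega_0=(\theta,1,1,0),\qquad\omega_1=(\theta,\tfrac12,\tfrac14,0).$$
Below, $c_j$ and $r_j$ refer to this system. For $\theta\in[0,1]^2$ its chains are
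$$\omega_n=(\theta,2^{-n},4^{-n},x_{n-2}),$$
where $x_{-2}=x_{-1}=0$ and $x_0,x_1,\dots$ are arbitrary points of the cube.

Take $Q,\chi_0,\chi_1$ from Proposition 4 with $D=2d+2$, and let $L\geq1$ bound the coordinates of $Q$. Put
$$X_n=(2^{-n},4^{-n},x_{n-2},x_{n-1}),\qquad h_n=2^{-n-2},$$
$$Z_n=Z\bigl(h_n,\chi_0(\theta,X_n),\chi_1(\theta,X_n)\bigr).$$
Note that $h_n$ is the length of $I_{n+1}$. By (5), on $I_n$ with $j\equiv n$, each of $h_n^2$, $h_n$, $h_n\theta$, $h_nX_n$ is a fixed linear function of $(r_j,r_{j+1})$. In particular, $16h_n^2$ is the $\alpha$-coordinate of $r_j$. Hence $Z_n=P(r_j,r_{j+1})$ on $I_n$, for one rational linear mapping $P$.

Introduce three copies of the unknowns of $\mathcal S(Q)$, with full states $z_0,z_1,z_2$, and a control $o$ with values in $\mathbb R^d$. Require that, if $c_j=1$, then

- $z_j=P(r_j,r_{j+1})$;
- the copy with number $j-1$ satisfies $\mathcal S(Q)$;
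- $o$ is four times the vector of the last $d$ coordinates of $r_j$.

The initial states are $z_0(0)=Z_0$, $z_1(0)=0$, and $z_2(0)=Z_{-1}$, where $Z_{-1}$ is formed from $h_{-1}=\frac12$ and $X_{-1}:=X_0=(1,1,0,0)$. All initial states are rational affine functions of $\theta$.

Let $\mathcal L^k$ be a family of forms defining $C_k$. Let $\mathcal L$ consist of the forms
$$\tilde\ell(\alpha,\beta,x,x')=\ell(x,x')+4\|\ell\|\bigl(4^{k+2}\beta-2^{k+3}\alpha+1\bigr),\qquad \ell\in\mathcal L^k,\ k\ge0.$$
At $X_n$, $n\geq0$, the expression in parentheses equals $(2^{k+2-n}-1)^2$. It is zero for $n=k+2$ and at least $\frac14$ otherwise. Thus $X_0$ and $X_1$ satisfy all the inequalities $\tilde\ell\ge0$, and $X_{k+2}$ satisfies them if and only if $(x_k,x_{k+1})\in C_k$. Choose $\theta$ for $\mathcal L$ by Proposition 4.

Consider any trajectory of the combined system. We have $o=\hat x$, and $z_j=Z_n$ on $I_n$ for $j\equiv n$. By continuity, this copy begins the interval $I_{n+1}$ in the state $Z_n$, and it satisfies $\mathcal S(Q)$ there. By Propositions 2 and 4, all forms of $\mathcal L$ are nonnegative at $X_n$. Hence $x\in W(\mathbf C)$.

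Conversely, let $x\in W(\mathbf C)$. Take the outer trajectory supplied by Proposition 2, and put $o=\hat x$. For $j\equiv n$, keep $z_j=Z_n$ on $I_n$. On $I_{n+1}$ let it follow a trajectory supplied by Propositions 4 and 2. On $I_{n+2}$ move it linearly to $Z_{n+3}$, at a speed of at most
$$\frac{4Lh_n+4Lh_{n+3}}{h_n/2}=9L.$$
The last two prescriptions are also used for $n=-1$. On $I_0$ move $z_1$ linearly from $0$ to $Z_1$. The controls of a copy are set to zero whenever it is not required to satisfy $\mathcal S(Q)$. This gives a trajectory whose states, derivatives, and controls are bounded by an integer $R$ depending only on $d$.

Let $u$ be the vector of all derivatives and controls, divided by $R$. Each state equals its initial value plus $R$ times the integral of the corresponding part of $u$. Adding the bound $|u|\le1$, we obtain a system (1) whose right-hand side is affine in $\theta$, and $o=Tu$. This proves (i).

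If the families $\mathcal L^k$ are enumerated by one algorithm, then $\mathcal L$ is recursively enumerable, and Proposition 4 gives a rational $\theta$. Conversely, suppose (11) holds with rational $\theta$. Let $C_k'$ be the image of $W(\mathbf C)$ under $x\mapsto(x_k,x_{k+1})$. This is a convex compactum contained in $C_k$, and $W(\mathbf C')=W(\mathbf C)$. Since $x_k=2^{2k+3}\int_{I_{k+2}}Tu$, Proposition 5 enumerates, uniformly in $k$, the forms that are positive on $C_k'$. These forms define $C'_k$. ∎

Put $x(u)=6\int_0^1Tu\,dt$. If $Tu$ represents the constant sequence $x,x,\dots$, then $x(u)=6\sum_k2^{-2k-3}x=x$.

**Corollary.** *Every closed convex set $C\subset[-1,1]^d$ equals $\{x(u):u\in U(b(\theta))\}$ for some $\theta\in[0,1]^2$. A rational $\theta$ exists if and only if $C$ is effectively closed. The optimal values of feasible scalar programs (1) with rational data are exactly the finite limits of nondecreasing computable sequences of rationals.*

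**Proof.** Apply Theorem 1 with $C_k=\{(x,x):x\in C\}$. To obtain a prescribed value $a$, scale it into $[-1,1]$ by a positive rational factor and take $C=[a,1]$. In both assertions about rational data, necessity follows from Proposition 5. ∎

In particular, every convex semialgebraic compactum defined over $\mathbb Q$ has an exact description (1) with rational data, since it is effectively closed by Tarski's theorem. Such a set need not be a projection of a spectrahedron [15].

The number of parameters cannot be reduced. With one parameter, the sets in the corollary would be sections of a convex subset of $\mathbb R\times\mathbb R^d$. Of three distinct one-point sections, one lies between the other two, and convexity then forces every nonempty section to be a point.

**4.** Theorem 1 allows us to linearize objectives with values in an arbitrary $K$-space. For $e>0$ in $Y$, the principal ideal $Y_e$ carries the norm $\|y\|_e=\inf\{t:|y|\le te\}$.

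Take the system of Theorem 1 with $d=k+1$. Let $\Phi u\in L_\infty[0,1]$ be the last coordinate of $Tu$, and let $\Pi u$ consist of the first $k$ coordinates of $x(u)$. We obtain the following instance of Problem 1.

**Problem 2.** $u\in U(b(\theta)),\quad \Phi u\to\inf$.

**Theorem 2.** *Let $U\subset[-1,1]^k$ be a nonempty convex compactum, and let $Y$ be a $K$-space. Let $F\colon U\to Y$ be a convex operator that maps $U$ continuously into some $(Y_e,\|\cdot\|_e)$. Then there is $\theta\in[0,1]^2$ such that $\Pi$ maps $U(b(\theta))$ onto $U$ and the following assertions hold.*

(i) *The image under $\Pi$ of a generalized solution of Problem 2 is a generalized solution of the program $x\in U,\ Fx\to\inf$.*

(ii) *Every generalized solution of this program is the one-to-one image of a generalized solution of Problem 2.*

*In particular, $\Pi$ maps the set of solutions of Problem 2 onto the set of solutions of the program.*

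**Proof.** We may assume that $\|Fx\|_e\le1$ on $U$. The closed vector sublattice $E$ of $Y_e$ generated by $e$ and $F(U)$ is separable. By the Kreĭn–Kakutani representation theorem, $E$ can be identified with $C(\Omega)$ for a metrizable compactum $\Omega$, with $e$ corresponding to the constant 1. Choose a dense sequence $(s_n)$ in $\Omega$, and put $f_n(x)=(Fx)(s_n)$. The functions $f_n\colon U\to[-1,1]$ are continuous and convex.

Let $V\subset U$ be nonempty. If $V_\delta\subset V$ is finite and $F(V_\delta)$ is a $\delta$-net in $F(V)$, then
$$\inf F(V_\delta)-\delta e\le\inf F(V)\le\inf F(V_\delta).$$
Hence $\inf F(V)$ belongs to $E$, and its value at $s_n$ is $\inf_Vf_n$. So $V$ is a generalized solution if and only if $\inf_Vf_n=\inf_Uf_n$ for every $n$.

Apply Theorem 1 to
$$C_n=\{((x,\zeta),(x',\zeta')):\ x=x'\in U,\ f_n(x)\le\zeta\le1,\ |\zeta'|\le1\}.\tag{12}$$
An admissible $u$ determines a point $\Pi u\in U$ and numbers $\zeta_n(u)\in[f_n(\Pi u),1]$, and all such data occur. The function $\Phi u$ equals $2^{-n}\zeta_n(u)$ on $I_{n+2}$. Infima of these functions in $L_\infty$ are computed on each interval separately. Thus a set $V'$ of admissible elements is a generalized solution of Problem 2 exactly when
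$$\inf_{u\in V'}\zeta_n(u)=\inf_Uf_n\quad\text{for all }n.$$
Assertion (i) follows from $\zeta_n(u)\ge f_n(\Pi u)$. For (ii), choose over each point $x$ of the given generalized solution one element $u$ with $\zeta_n(u)=f_n(x)$ for all $n$. ∎

**5.** We can now examine the question of [1] about singling out the programs that have a penalty or multipliers. Consider a program of the type treated in [1], with one equality constraint. Here $k=2$ and $\Pi=(\Pi_1,\Pi_2)$.

**Problem 3.** $u\in U(b(\theta)),\quad \Pi_2u=0,\quad \Pi_1u\to\inf$.

A real number $\gamma$ is a *Lagrange multiplier* if a solution of Problem 3 minimizes $\Pi_1+\gamma\Pi_2$ on $U(b(\theta))$. The function $\gamma|\Pi_2|$, $\gamma\ge0$, is a *penalty* if a solution minimizes $\Pi_1+\gamma|\Pi_2|$ there. A system (1) satisfies *Slater's condition* if some $u$ satisfies all its inequalities with a uniform positive margin.

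**Theorem 3.** (i) *There is a system (1) with rational data that satisfies Slater's condition and admits $u=0$, for which no algorithm decides, given a rational vector $c$, whether $u=0$ minimizes $\int_0^1\langle c,u\rangle\,dt$.*

(ii) *For each of the following properties, neither the set of rational $\theta$ having it nor the complement of that set is recursively enumerable: Problem 2 with $k=2$ has a solution; it has a finite generalized solution; Problem 3 has a Lagrange multiplier; Problem 3 has a penalty $\gamma|\Pi_2|$.*

**Proof.** (i) Take $A,B,b(\theta)$ from Theorem 1 with $d=1$. Given a Turing machine, enumerate the inequalities defining $[-1,1]$, and add $-1\ge0$ if the machine halts. Theorem 1 computes a rational $\theta$ such that $U(b(\theta))$ is empty if and only if the machine halts.

Consider the program in the unknowns $(\lambda,\zeta)$ given by
$$|(\lambda,\zeta)|\le1,\qquad\lambda\ge0,\qquad\pm\Bigl(A^{\top}\lambda(t)+B^{\top}\int_0^t\lambda\Bigr)\le\zeta(t),$$
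$$\int_0^1\bigl(\langle b(\theta),\lambda\rangle+\langle\mathbf 1,\zeta\rangle\bigr)\,dt\to\inf.$$
Its constraints have the form (1) and do not depend on $\theta$. Slater's condition holds with $\zeta=\frac12\mathbf 1$ and a small positive constant $\lambda$. Reverse time and apply Proposition 5 with $\ell=0$. By homogeneity, the objective takes a negative value if and only if $U(b(\theta))$ is empty. Thus zero is optimal if and only if the machine does not halt.

(ii) Let $n_e$ be the cardinality of the $e$th recursively enumerable set of integers. Put $\delta=2^{-n_e}$, with $\delta=0$ if that set is infinite. The set of $e$ for which $\delta=0$ is $\Pi^0_2$-complete [16], so neither it nor its complement is recursively enumerable. Let
$$U_\delta=\{x\in\mathbb R^2:\ 0\le x_2\le1,\ -\delta\sqrt{x_2}\le x_1\le0\}.$$
This set is defined by $0\le x_2\le1$, $x_1\le0$, and
$$x_1+tx_2+4^{-i-1}/t\ge0\qquad(t>0\text{ rational},\ i\text{ an integer},\ 0\le i\le n_e).$$
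These inequalities can be enumerated from $e$. Apply (12) with $U=U_\delta$ and $f_n(x)=(2^{-n}x_1+x_2)/2$. Theorem 1 gives a rational $\theta$ computable from $e$.

If $\delta=0$, the origin minimizes every $f_n$, and $\Pi_1$ vanishes on the admissible set. All four properties hold.

If $\delta>0$, then $f_n$ has the unique minimizer $(-\delta r,r^2)$ with $r=2^{-n-1}\delta$. These points are distinct, so there is no finite generalized solution, and in particular no solution. Problem 3 has value zero, while $-\delta r+\gamma r^2<0$ for each $\gamma$ and all sufficiently small $r>0$. Hence it has neither a multiplier nor a penalty of the stated form. ∎

Thus, for each property in (ii), any family of sufficient conditions that can be verified by finite computations misses some program that has the property. The same is true of conditions sufficient for its failure.

Theorem 1 supplies no Slater condition. We finish by showing that this limitation cannot be removed, even with real coefficients and systems of arbitrary size. Let $C=\{\int_0^1Tu:u\in U(b)\}$ be nonempty, and put $Gu=\|(\Lambda u-b)^+\|_\infty$. Call this description of $C$ *qualified* if one multiple of $G$ is a penalty for all normalized linear objectives, that is, if for some $\gamma$
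$$\Bigl\langle c,\int_0^1Tu\Bigr\rangle+\gamma Gu\ge\min_{x\in C}\langle c,x\rangle\qquad\text{whenever }|u|\le1,\ \textstyle\sum_i|c_i|\le1.\tag{13}$$
Slater's condition implies (13). Indeed, if $u_0$ has margin $\delta$, then $(\delta u+(Gu)u_0)/(\delta+Gu)$ is admissible and lies within $2Gu/\delta$ of $u$.

**Proposition 6.** *For $d\ge2$, the sets having a qualified description form a set of first category in the space of nonempty convex compacta of $\mathbb R^d$ with the Hausdorff metric.*

**Proof.** Fix the sizes of the matrices and an integer $\gamma$. Consider the data $(A,B,b,T)$ of norm at most $\gamma$ for which (13) holds. We use the sum of the norms induced by $|\cdot|$.

Suppose two such collections of data are at distance $\delta$. An element admissible for either one violates the constraints of the other by at most $\delta$. By (13), the two sets are at Hausdorff distance at most $(\gamma+1)\delta$. The sets under consideration are therefore a Lipschitz image of a bounded subset of a finite-dimensional space. Their closure has finite upper box dimension.

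On the other hand, every neighborhood of a compactum $C$ contains the sets $C+\sum_{i=1}^st_i[0,v_i]$ for all small $t_i\ge0$, where $s$ is arbitrary and the $v_i$ are pairwise nonparallel. The support functions $\langle\cdot,v_i\rangle^+$ are linearly independent. Hence the neighborhood contains a bi-Lipschitz image of an $s$-dimensional cube, and the closure above has empty interior. There are only countably many choices of the sizes and of $\gamma$, which completes the proof. ∎
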